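# Robust Control Barrier Functions with q + 1 Smooth Pieces: A Sharp Count for q ≥ 1 Additive Disturbances and a Thin Rest Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reachability value functions are nonsmooth, and forward reachability shows that one smooth control barrier function (CBF) cannot always replace them. We determine how many smooth functions are needed, in the worst case, when they are combined by a pointwise maximum. We consider Lipschitz dynamics in which control and disturbance enter through separate additive terms and the disturbance spans at most $q\ge1$ directions at each state. We assume that the states at which the system can rest have zero $(q+1)$-dimensional Hausdorff measure, which is automatic in finite-horizon problems. Every viscosity solution of the robust barrier inequality is then, on compact sets, a uniform limit of maxima of $q+1$ smooth functions, each satisfying the inequality classically wherever it attains the maximum. Consequently, a compact initial set can be kept in a compact safe region with a robustness margin if and only if a strict CBF with $q+1$ pieces certifies this. The count depends on neither the state dimension nor the number of controls. A forward reachable tube argument shows that it is sharp for every $q\ge1$, already for a stable linear system.

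## 1 Introduction

Hamilton-Jacobi reachability finds the states from which a system can be kept safe against an adversarial disturbance [20]. Control barrier functions [2] certify safety through a pointwise inequality on a gradient, the *barrier constraint*, which a controller can enforce online. One would like to have both the completeness of the first method and the classical gradients of the second.

Reachability value functions do satisfy the barrier constraint, but only in the viscosity sense [3, 4]. Choi et al. [1] identified an obstacle to smoothing them: the safe set of a differentiable CBF must contain the inevitable forward reachable tube (FRT) of its own interior. If the FRT of the initial set meets the unsafe region, no differentiable CBF solves the problem, even when every initial state can be kept safe.

The simplest remedy is a maximum $h=\max\{h_1,\dots,h_N\}$ of smooth functions [8], each of which satisfies the constraint where it attains the maximum. Standard regularization produces such functions, but with a number of pieces that grows as the accuracy improves. This article asks whether a fixed number suffices, and what determines it.

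We work with dynamics $\dot x=f_1(x,u)+f_2(x,d)$ whose disturbance spans at most $q\ge1$ directions at each state. These directions may vary with the state and need not be integrable. There are two main results.

1. **Sufficiency.** Suppose that the rest set has zero $(q+1)$-dimensional measure. Then $q+1$ smooth pieces approximate every viscosity CBF on compact sets (Theorem 3 and Corollary 1). They also certify every safety problem that has a compact invariant set with a robustness margin (Theorem 4). Finite-horizon problems need no assumption on rest points.

2. **Necessity.** The safe set of an $N$-piece CBF contains the FRT of an auxiliary system whenever the disturbance can make any $N$ controls produce the same velocity (Theorem 1). For every $q\ge 1$ and every state dimension $n>q$, this gives a stable linear system that is safe with a margin but has no certifying CBF with $q$ pieces (Theorem 2).

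**Table 1.** Sufficient numbers of pieces, under Assumption 1.

| Setting | Pieces |
|---|---|
| Finite horizon, or rest set of Hausdorff dimension at most $q$ | $\max\{2,q+1\}$ |
| Mechanical system with $k$ degrees of freedom and disturbed accelerations | $k+1$ |
| No rest points, and velocities spanning at least $q+2$ dimensions everywhere | $2$ |
| No further assumption | $n+1$ |

Section 2 gives the definitions. Section 3 presents the lower bound and Section 4 the upper bound. Section 5 discusses earlier work, and Section 6 concludes. The longer proofs are in the Appendix.

*Notation.* Smooth means $C^\infty$, $|\cdot|$ is the Euclidean norm, $h_+=\max\{h,0\}$, and $\mathcal H^N$ is the $N$-dimensional Hausdorff measure. The set $D^+V(x)$ consists of the gradients at $x$ of the $C^1$ functions $\varphi$ for which $V-\varphi$ has a local maximum at $x$. A member of a finite family of functions is *active* where it attains the maximum of the family.

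## 2 Background

### 2.1 Control Invariance

Consider the system
$$\dot x=f(x,u,d)=f_1(x,u)+f_2(x,d),\qquad x\in\mathbb R^n,\ u\in U,\ d\in D. \tag{1}$$

**Assumption 1.** The sets $U$ and $D$ are compact. The maps $f_1,f_2$ are continuous, and Lipschitz in $x$ uniformly in the inputs.

This assumption is in force throughout. After moving a term from $f_2$ to $f_1$, we may suppose that $f_2(\cdot,d_0)=0$ for some $d_0\in D$. Put
$$F(x)=\operatorname{conv}f_1(x,U),\qquad E(x)=\operatorname{conv}f_2(x,D),\qquad \Phi(x)=F(x)+E(x).$$
The *number of disturbance channels*, the *rank* and the *rest set* are
$$q=\max_x\dim\operatorname{span}E(x),\qquad \operatorname{rk}(x)=\dim\operatorname{span}\Phi(x),\qquad Z=\{x:0\in\Phi(x)\}.$$
The Hamiltonian is $H(x,p)=\max_u\min_d\,p\cdot f(x,u,d)$.

A *feedback* is a vector field $k(x)=\sum_j\lambda_j(x)f_1(x,u_j)$, where the sum is finite and the $\lambda_j$ form a smooth partition of unity. If $U$ is convex and $f_1$ is affine in $u$, it is realized by the smooth control law $\sum_j\lambda_j(x)u_j$.

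**Definition 1** ([9, 1]). A compact set $S$ is *robustly control invariant* if, for every initial state in $S$, every non-anticipative disturbance strategy and all $\varepsilon,T>0$, some control signal keeps the state within distance $\varepsilon$ of $S$ on $[0,T]$. It is invariant *with margin* $\delta>0$ if this still holds when the disturbance may also add to (1) any vector of norm at most $\delta$.

**Lemma 1** ([9, Theorem 2.3]). A compact set $S$ is invariant with margin $\delta$ if and only if $H(y,y-x)\ge\delta|y-x|$ whenever $y$ is a point of $S$ nearest to $x$.

### 2.2 Control Barrier Functions with Several Pieces

Fix a rate $\gamma>0$.

**Definition 2.** Let $h=\max\{h_1,\dots,h_N\}$ with each $h_i$ of class $C^1$. The *barrier constraint* holds at $x$ if
$$H(x,\nabla h_i(x))+\gamma h_i(x)\ge0\quad\text{for every $i$ active at $x$}. \tag{2}$$
We call $h$ an *$N$-piece robust CBF* if (2) holds on its safe set $\{h\ge0\}$. It is *strict* if the inequalities there are strict.

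For $N=1$, (2) is the robust barrier constraint of [1].

### 2.3 Backward Reachability and Viscosity CBFs

**Definition 3** (cf. [4]). A continuous function $V$ on an open set $\Omega$ is a *viscosity CBF on $\Omega$* if $H(x,p)+\gamma V(x)\ge0$ for all $x\in\Omega$ and $p\in D^+V(x)$.

The finite-horizon backward reachability value functions of [3] are of this kind when time is counted as a state. So is any maximum that satisfies (2) throughout $\Omega$. By the stability of viscosity inequalities, so is any locally uniform limit of such maxima.

## 3 Forward Reachability Analysis

### 3.1 Forward Reachable Tubes of Masked Dynamics

At any state, an $N$-piece CBF relies on at most $N$ control values. The disturbance may be able to make all of them produce the same velocity.

**Definition 4.** An *$N$-mask* is a continuous set-valued map $G$ of linear growth, with compact convex values, such that
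$$G(x)\cap\bigcap_{i=1}^N\big(f_1(x,u_i)+E(x)\big)\ne\emptyset\quad\text{for all $x$ and all } u_1,\dots,u_N\in U.$$

**Theorem 1** (Forward tube bound). Let $G$ be an $N$-mask and let $\Omega$ be open. Suppose that $h=\max\{h_1,\dots,h_N\}$ satisfies (2) on $\Omega\cap\{h\ge0\}$. Then every $x\in\Omega$ is the endpoint $\mathrm x(0)$ of a solution of $\dot{\mathrm x}\in G(\mathrm x)$ such that
$$e^{\gamma t}h_+(\mathrm x(t))\le h_+(x)\quad\text{for all $t\le0$ with }\mathrm x([t,0])\subset\Omega. \tag{3}$$

*Proof.* See Appendix 7.1.

For $\Omega=\mathbb R^n$, it follows that $\{h>0\}$ contains its own inevitable FRT under $G$. The case $N=1$ without disturbance is the obstruction found in [1].

### 3.2 Example: A Stable Linear System

Let $n>q\ge1$ and write $x=(x_1,y,z)\in\mathbb R\times\mathbb R^q\times\mathbb R^{n-q-1}$. Consider
$$\dot x=-x+(0,\,u+d,\,0). \tag{4}$$
Here $U\subset\mathbb R^q$ is a regular simplex whose vertices $\hat u_0,\dots,\hat u_q$ are unit vectors. The set $D$ is the closed ball about the origin of radius $\theta\in(0,1)$, where $\theta\ge\sqrt{1-q^{-2}}$. The rest set has dimension $q$. The initial set and the single unsafe state are
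$$C=\{x_1=2,\ |y|\le1,\ z=0\},\qquad x_*=(1,0,0).$$

**Theorem 2** (Lower bound). For system (4):

(a) Some compact set that contains $C$ and omits $x_*$ is invariant with a margin.

(b) For every $\gamma>0$, a robust CBF with at most $q$ pieces that is positive on $C$ is positive at $x_*$.

(c) For $\gamma=1$, there are a compact set $K$ without rest points and a viscosity CBF on $\mathbb R^n$ that is not a uniform limit on $K$ of maxima of $q$ functions satisfying (2) on $K$.

(d) For any $q$ locally Lipschitz control laws, some initial state in $C$ and some non-anticipative disturbance lead to $x_*$, however one switches among the laws.

*Proof.* See Appendix 7.2.

The proof also applies to $q=1$ and $\theta=0$. Thus two pieces can be necessary without any disturbance.

Helly's theorem suggests why this obstruction stops at $q+1$. If any $q+1$ of the sets $f_1(x,u)+E(x)$ meet, then all of them meet, and the disturbance can cancel the control entirely. We show next that no other obstruction exists when the rest set is thin.

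## 4 Value Functions and CBFs with Few Pieces

### 4.1 Approximation of Value Functions

**Condition 1** (on an integer $N\ge2$ and a set $K$).

1. $\mathcal H^N(Z\cap K)=0$.
2. No $x\in K\setminus Z$ satisfies $N<\operatorname{rk}(x)\le q+1$.

The second item is vacuous when $N\ge q+1$. Every row of Table 1 is an instance of this condition.

**Theorem 3** (Approximation). Let $K$ be a compact subset of an open set $\Omega$, and let $(N,K)$ satisfy Condition 1. Let $V$ and $g$ be continuous on $\Omega$, with
$$H(x,p)+g(x)\ge0\quad\text{for all }x\in\Omega,\ p\in D^+V(x).$$
For every $\varepsilon>0$ there are smooth functions $h_1,\dots,h_N$ and feedbacks $k_1,\dots,k_N$ such that $|\max_ih_i-V|<\varepsilon$ on $K$ and
$$\min_{w\in E(x)}\nabla h_i(x)\cdot(k_i(x)+w)+g(x)>-\varepsilon\quad\text{whenever $h_i$ is active at }x\in K. \tag{5}$$

*Proof.* See Appendices 7.3–7.6.

The proof uses two mechanisms. Where the velocities span at most $N$ dimensions, a small oscillation makes ties among $N+1$ pieces so brief that they can be neglected, and the remaining pieces can be sorted into $N$ groups. Elsewhere, the control can steer a coordinate that the disturbance cannot affect to first order. The fine-scale value of that coordinate then records which control is in use, and two feedbacks replace arbitrarily many.

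**Corollary 1.** Under Condition 1, every viscosity CBF on a neighborhood of a compact set $K$ is a uniform limit on $K$ of maxima of $N$ smooth functions that satisfy (2) strictly on $K$. For time-dependent viscosity CBFs, with time-dependent pieces, $N=\max\{2,q+1\}$ always suffices.

*Proof.* Apply Theorem 3 with $g=\gamma V$, and add $\varepsilon+\varepsilon/\gamma$ to every piece. For the last claim, adjoining the equation $\dot t=1$ leaves $q$ unchanged and makes $Z$ empty. ∎

**Remark 1.** Consider matched dynamics $f_0(x)+B(x)(u+d)$ with $u,d\in\mathbb R^q$ and $f_0,B$ Lipschitz. The rest set lies in the projection of a level set of $(x,w)\mapsto f_0(x)+B(x)w$. By the coarea formula, $\mathcal H^{q+1}(Z)=0$ after adding almost any constant vector to $f_0$.

### 4.2 A Converse Theorem for Robust Safety

**Theorem 4.** Let $C$ be a nonempty compact subset of an open set $X$, let $(N,X)$ satisfy Condition 1, and let $\gamma>0$. The following are equivalent.

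(i) Some compact set $S$ with $C\subset S\subset X$ is invariant with a margin.

(ii) There is a strict robust CBF with $N$ smooth pieces that is positive on $C$ and whose safe set is a compact subset of $X$.

**Corollary 2.** In the setting of Theorem 4, suppose that (i) holds, $U$ is convex and $f_1$ is affine in $u$. Then hysteresis switching among $N$ smooth control laws keeps every trajectory from $C$ inside $X$, for every disturbance, with a uniform positive time between switches.

*Proofs.* See Appendix 7.7.

By Theorem 2, the value $N=q+1$ cannot be lowered in general in Theorem 3, Theorem 4 or Corollary 2.

### 4.3 Example: Rest Points

The first item of Condition 1 cannot simply be deleted. Use coordinates $(\vartheta,w)\in S^1\times\mathbb R^2$ near a solid torus $K=\{|w|\le1\}$ in $\mathbb R^3$. Put $e=(\cos\frac\vartheta2,\sin\frac\vartheta2)$ and consider
$$\dot\vartheta=0,\qquad \dot w=(e\cdot u)e,\qquad |u|\le1.$$
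Here $q=0$ and $K\subset Z$. The functions $V=|e\cdot w|$ and $g=-1$ satisfy the inequality assumed in Theorem 3.

Suppose that its conclusion held with $N=2$ and $\varepsilon<1/2$. Along each segment $\{\vartheta\}\times[-e,e]$, active pieces have nonzero derivative, so $\max\{h_1,h_2\}$ has no interior local maximum. It therefore has a unique minimizer. This point is interior and depends continuously on $\vartheta$, and both pieces are active there. The derivative of $h_1$ along $e$ at this point is continuous and nonzero for $\vartheta\in[0,2\pi]$. It must also change sign, because $e(2\pi)=-e(0)$. This is a contradiction.

## 5 Discussion

Theorem 1 extends the forward reachability obstruction of [1] to several pieces. Other obstructions to smooth CBFs appear in [7]. The converse theorems of [6] concern disturbance-free systems and start from a safe set that already has a differentiable description. Viscosity CBFs [4] and the nonsmooth robust CBFs of [5] avoid the smoothness requirement, but do not bound the number of smooth pieces. In stabilization, the closest constructions are patchy feedbacks [11], smooth patchy Lyapunov functions [12] and synergistic Lyapunov functions [13]. The switching rule in Corollary 2 is the one used in [13]. To our knowledge, the literature contains no bound on the number of pieces in terms of the disturbance dimension.

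Several ideas in the proofs come from elsewhere. We use sup-convolution [15], oscillatory correctors in the manner of convex integration [16], and a connectivity theorem of Babson and Kozlov [14]. The functions $T$ in Appendix 7.4 are modeled on the width functions of [17]. Absorbing extra controls into a feedback is analogous to Heymann's lemma [18]. The geometry of example (4) is related to Klain's work on covering shadows [19].

## 6 Conclusions

For separable dynamics with $q\ge1$ disturbance channels and a rest set of zero $(q+1)$-dimensional measure, $q+1$ smooth pieces recover reachability value functions to any accuracy on compact sets. Forward reachability shows that fewer may fail.

The results count pieces and do not bound the cost of representing them. Our pieces oscillate on many scales, so quantitative versions would be useful. The count for nonseparable dynamics, and its exact dependence on a large rest set, are not settled here.

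## 7 Appendix

### 7.1 Proof of Theorem 1

Let $p$ be a proximal subgradient of $h_+$ at $x\in\Omega$. We claim that
$$\max_{v\in G(x)}p\cdot v+\gamma h_+(x)\ge0. \tag{6}$$
If $h(x)<0$, then $p=0$ and (6) holds. Otherwise $p=\sum_i\lambda_i\nabla h_i(x)$ over the active indices, where $\lambda_i\ge0$ and $\sum_i\lambda_i\le1$. Choose controls $u_i$ that realize (2), and let $v\in G(x)$ be a common velocity given by Definition 4. Then $\nabla h_i(x)\cdot v\ge-\gamma h(x)$ for each active $i$, which gives (6).

We now use the weak decrease theorem [10, Chapter 4, Theorem 6.1]. It concerns an upper semicontinuous differential inclusion of linear growth with nonempty compact convex values. If, on an open set, every proximal subgradient of a continuous function $\psi$ has nonpositive product with some admissible velocity, then from each point there is a solution along which $\psi$ does not exceed its initial value while the solution stays in that set.

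By (6), this applies to $\psi(s,x)=e^{-\gamma s}h_+(x)$ and the inclusion $(\dot s,\dot x)\in\{1\}\times(-G(x))$. Reversing time gives (3). ∎

### 7.2 Proof of Theorem 2

*A covering property.* Let $c$ and $R$ be the center and radius of the smallest ball containing $u_1,\dots,u_q\in U$. Then $c=\sum_i\lambda_iu_i$ is a convex combination of those $u_i$ that lie at distance $R$ from $c$. In particular, $c\in U$. The vectors $p_i=\lambda_i(u_i-c)$ satisfy
$$\sum_ip_i=0,\qquad\sum_i|p_i|=R,\qquad\sum_ip_i\cdot u_i=R^2.$$
For each $i$, choose a vertex $\hat u_{j(i)}$ that maximizes $p_i\cdot u$ over $U$. Some vertex, say $\hat u_0$, is not chosen. For $j\ne0$ we have $\hat u_j\cdot\hat u_0=-1/q$, so $|\hat u_j+\hat u_0/q|=\sqrt{1-q^{-2}}\le\theta$. Hence
$$R^2\le\sum_ip_i\cdot(\hat u_{j(i)}+\hat u_0/q)\le\theta R.$$
Thus $c\in u_i+D$ for every $i$, and $G(x)=-x+\{0\}\times U\times\{0\}$ is a $q$-mask.

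Every solution of $\dot{\mathrm x}\in G(\mathrm x)$ with $\mathrm x(0)=x_*$ satisfies $x_1=e^{-t}$, $|y|\le e^{-t}-1$ and $z=0$ for $t\le0$. It therefore lies in $C$ at time $-\ln2$.

(a) Put $\delta=(1-\theta)/4$ and $\psi_j=\hat u_j\cdot y-\delta(2-x_1)$. Under the control $\hat u_j$ and an additional disturbance of norm at most $\delta$,
$$\dot\psi_j\ge-\psi_j+1-\theta-2\delta-|\nabla\psi_j|\delta\ge-\psi_j.$$
The ball $\{|x|\le3\}$ is invariant under all inputs. So $S=\{|x|\le3,\ \max_j\psi_j\ge0\}$ is invariant with margin $\delta$. It contains $C$ because $\sum_j\hat u_j=0$, and it omits $x_*$.

(b) Theorem 1 gives $h_+(x_*)\ge2^{-\gamma}\min_Ch>0$.

(c) Let $V=\max_j\psi_j+\delta/2$. Any $p\in D^+V(x)$ is the gradient of an active $\psi_j$, so the computation in (a) shows that $V$ is a viscosity CBF. It satisfies $V\ge\delta/2$ on $C$ and $V(x_*)=-\delta/2$. Take
$$K=\{1/2\le x_1\le3,\ |y|\le2,\ |z|\le1\}.$$
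An approximation with error less than $\delta/2$ would contradict Theorem 1 on the interior of $K$, as in (b).

(d) Let $c(x)$ be the center of the smallest ball containing the values of the $q$ laws at $x$. It is continuous in $x$. Solving $\dot{\bar x}=-\bar x+(0,c(\bar x),0)$ backward from $x_*$ gives a trajectory from $C$ to $x_*$. Let $d(t)$ be the projection of $c(\bar x(t))-u(t)$ onto $D$. For every switching signal, the closed loop has unique solutions and $\bar x$ is one of them. ∎

### 7.3 Certificates

Appendices 7.3–7.6 prove Theorem 3. Active sets and norms are taken on $K$, and openness is relative to $K$ or $K\times\mathbb R^n$. Let $M>0$ bound the vectors of $\Phi(x)$ for $x\in K$, and put
$$\ell(x,p,v)=\min_{w\in E(x)}p\cdot(v+w)+g(x)+\varepsilon.$$
This function is continuous, concave in $p$ and affine in $v$. It satisfies
$$\ell(x,p+p',v)\ge\ell(x,p,v)+\min_{w\in E(x)}p'\cdot(v+w). \tag{7}$$
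Given $\delta,L>0$, write $\Lambda=\delta+LM+\max_K|g|$. Then
$$\ell(x,p,v)>\delta-\Lambda\quad\text{for }|p|<L,\ v\in F(x). \tag{8}$$

A *$\delta$-certificate* consists of finitely many *modes* $i$, each with a feedback $k_i$, and finitely many smooth *pieces* $\varphi_\alpha$, each with a mode $i(\alpha)$. We require that
$$\ell\big(x,\nabla\varphi_\alpha(x),k_{i(\alpha)}(x)\big)>\delta\quad\text{on the active set $A_\alpha$ of }\varphi_\alpha.$$
Its *value* is $W=\max_\alpha\varphi_\alpha$, and its *slope* is $\max_\alpha\max_K|\nabla\varphi_\alpha|$. A mode is *idle* on a set if none of its pieces is active there.

A small uniform perturbation keeps each active set in any prescribed neighborhood of the old one. Hence being a $\delta$-certificate of slope less than $L$ is stable under $C^1$-small perturbations of the pieces.

**Lemma 2** (Existence). For some $\delta>0$ there is a $\delta$-certificate with $|W-V|<\varepsilon/2$.

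*Proof.* Let $K'\subset\Omega$ be a compact neighborhood of $K$ in $\mathbb R^n$. For $y\in K'$ put $\varphi_y(x)=V(y)-|x-y|^2/(2\lambda)$. If $y$ maximizes this expression for some $x\in K$, then $|x-y|^2/(2\lambda)\le V(y)-V(x)$. So, uniformly as $\lambda\to0$,
$$|x-y|\to0,\qquad |x-y|^2/\lambda\to0,\qquad \max_y\varphi_y\to V.$$
For small $\lambda$ the maximizer is interior to $K'$, and $p=\nabla\varphi_y(x)=(y-x)/\lambda$ belongs to $D^+V(y)$. Since $|H(x,p)-H(y,p)|=O(|x-y|^2/\lambda)$, we can fix $\lambda$ so that $H(x,p)+g(x)+\varepsilon>0$ at every maximizer.

By compactness, this inequality persists for all sufficiently near-optimal $y$. It therefore holds on the active sets of the family $(\varphi_y)$ indexed by a fine finite net of $K'$. Since $\ell$ is affine in $v$, a partition of unity gives each piece a feedback with $\ell>0$ on its active set. Compactness supplies $\delta$. ∎

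**Lemma 3** (Splitting). Let $(\varphi_\alpha)$ be a finite family of smooth functions. For each $\alpha$, let finitely many open sets $\mathcal O_{\alpha j}\subset K\times\mathbb R^n$ cover $\{(x,\nabla\varphi_\alpha(x)):x\in A_\alpha\}$. Then there are $\eta>0$ and smooth *copies* $\psi_{\alpha j}$, arbitrarily $C^1$-close to $\varphi_\alpha$ and with the same overall maximum $W$, such that
$$(x,\nabla\psi_{\alpha j}(x))\in\mathcal O_{\alpha j}\quad\text{whenever }\psi_{\alpha j}(x)\ge W(x)-\eta.$$

*Proof.* Write $A_\alpha=\bigcup_jB_{\alpha j}$, where each $B_{\alpha j}$ is compact and has an open neighborhood $O_{\alpha j}$ over whose closure the graph of $\nabla\varphi_\alpha$ lies in $\mathcal O_{\alpha j}$. Let $\xi_{\alpha j}$ be smooth with values in $[0,1]$, equal to $0$ on $B_{\alpha j}$ and to $1$ on $K\setminus O_{\alpha j}$. Take $\psi_{\alpha j}=\varphi_\alpha-2\eta\,\xi_{\alpha j}$ with $\eta$ small. ∎

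In particular, suppose that we add correctors of size at most $\eta/2$ to the copies. A corrected copy can then be active only where its uncorrected gradient satisfies its assigned open condition.

**Lemma 4** (Merging). A $\delta$-certificate whose pieces use at most $N$ modes can be replaced by one with $N$ pieces and arbitrarily close value.

*Proof.* For each mode in use put $h_i=\beta^{-1}\log\sum_{i(\alpha)=i}e^{\beta\varphi_\alpha}$. Then $W\le\max_ih_i\le W+O(1/\beta)$. By compactness there are $\eta>0$ and $\delta'>\delta$ such that $\ell(x,\nabla\varphi_\alpha,k_{i(\alpha)})\ge\delta'$ wherever $\varphi_\alpha\ge W-\eta$.

The gradient of $h_i$ is a convex combination of the $\nabla\varphi_\alpha$, with weights $e^{\beta(\varphi_\alpha-h_i)}$. Where $h_i$ is active, each piece below $W-\eta$ has weight at most $e^{-\beta\eta}$. Concavity of $\ell$ gives the claim for large $\beta$. If there are fewer than $N$ pieces, repeat one. ∎

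**Lemma 5** (Coloring). Let $(A_\alpha)$ be finitely many compact subsets of $\mathbb R^n$, with no point in more than $N$ of them. Then one can write $A_\alpha=\bigcup_{i=1}^NB_\alpha^i$, with each $B_\alpha^i$ compact and $B_\alpha^i\cap B_{\alpha'}^i=\emptyset$ for $\alpha\ne\alpha'$.

*Proof.* For $a\le N$, let $\mathcal X_a$ be the space of $a$-tuples of probability vectors in $\mathbb R^N$ with pairwise disjoint supports. This is the complex $\operatorname{Hom}(K_a,K_N)$, which is homotopy equivalent to a wedge of $(N-a)$-spheres [14, Proposition 4.5]. So it is nonempty, and every map $S^{j-1}\to\mathcal X_a$ with $1\le j\le N-a$ extends over the ball.

Let $\mathcal P$ be the polyhedron of probability vectors $(\pi_\alpha)$ with at most $N$ nonzero entries. Let $\mathcal P_\alpha$ be the part where $\pi_\alpha$ is a largest entry. An open $j$-simplex of the barycentric subdivision corresponds to a chain $I_0\subsetneq\dots\subsetneq I_j$ of nonempty index sets. It lies in $\mathcal P_\alpha$ exactly when $\alpha\in I_0$, and $j\le N-|I_0|$.

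By induction on $j$, we construct continuous maps $\nu_\alpha$ from $\mathcal P_\alpha$ to the probability vectors in $\mathbb R^N$, with disjoint supports wherever two are defined. On the boundary of each simplex, the tuple $(\nu_\alpha)_{\alpha\in I_0}$ is already defined and takes values in $\mathcal X_{|I_0|}$. It extends by the first paragraph.

Choose continuous functions with values in $[0,1]$, equal to $1$ on the respective $A_\alpha$, at most $N$ of which are nonzero at any point. Normalizing them gives a map $\pi:\bigcup A_\alpha\to\mathcal P$ with $\pi(A_\alpha)\subset\mathcal P_\alpha$. Take
$$B_\alpha^i=\{x\in A_\alpha:\nu_\alpha(\pi(x))_i\ge1/N\}.\qquad∎$$

### 7.4 The Region of Low Rank

Let $K_0=\{x\in K:x\in Z\text{ or }\operatorname{rk}(x)\le N\}$. This set is closed.

**Proposition 1.** Every $\delta$-certificate can be replaced by a $\delta/2$-certificate, with arbitrarily close value, in which all modes other than $1,\dots,N$ are idle on $K_0$.

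*Proof.* Call $\Sigma\subset K$ *$\eta$-transient* if there is a smooth function $T$ with
$$|T|<\eta\quad\text{and}\quad\min_{v\in\Phi(x)}\nabla T(x)\cdot v>\mathbf 1_\Sigma(x)-\eta\quad\text{on }K.$$
A compact $\eta$-transient set has an $\eta$-transient neighborhood. The union of an $\eta$-transient set and an $\eta'$-transient set is $(\eta+\eta')$-transient, as one sees by adding the functions.

Index the pieces by positive integers, and let the slope be less than $L$. For each set $I=\{\alpha_0,\dots,\alpha_N\}$ of $N+1$ indices put $w_I=(\varphi_{\alpha_j}-\varphi_{\alpha_0})_{j=1}^N$. The *tie set* is
$$\Sigma=\{x\in K_0:w_I(x)=0\text{ for some }I\}.$$

*Step 1: ties avoid rest points.* Each set $w_I(Z\cap K)$ is Lebesgue null in $\mathbb R^N$, by Condition 1. After adding small generic constants to the pieces, $\Sigma\cap Z=\emptyset$. By separation, $\Sigma$ is then covered by finitely many open balls $B$, each with a vector $\tau$ such that
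$$\tau\cdot v>1\quad\text{for all }v\in\Phi(x),\ x\in\bar B. \tag{9}$$

*Step 2: ties can be made transient.* Fix one such ball and $\eta>0$. We show that an arbitrarily $C^1$-small perturbation makes $\Sigma\cap\bar B$ $\eta$-transient. For small $a>0$ put
$$\tilde\varphi_\alpha(x)=\varphi_\alpha(x)+a\rho\sin(\alpha\,\tau\cdot x/\rho).$$
Let $\Theta$ be the set of pairs $(x,\vartheta)\in(K_0\cap\bar B)\times(\mathbb R/2\pi\mathbb Z)$ such that, for some $I$ and some $v\in\Phi(x)$, the numbers
$$\big(\nabla\varphi_\alpha(x)+a\alpha\cos(\alpha\vartheta)\,\tau\big)\cdot v,\qquad\alpha\in I,$$
all coincide. The set $\Theta$ is compact and does not depend on $\rho$.

Each fiber of $\Theta$ over a point $x$ is finite. Indeed, $x\notin Z$ by (9), so $\operatorname{rk}(x)\le N$. The vectors $v/(\tau\cdot v)$ therefore lie in an affine space of dimension at most $N-1$, and $Dw_I(x)$ maps them into an affine hyperplane of $\mathbb R^N$. So $\vartheta$ must solve an equation
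$$\sum_{j=1}^N\lambda_j\big(\alpha_j\cos\alpha_j\vartheta-\alpha_0\cos\alpha_0\vartheta\big)=\text{const},$$
where $\lambda\ne0$ and the constant are fixed by $x$ and $I$. The left side is a nonconstant trigonometric polynomial.

A neighborhood of one fiber contains all nearby fibers. A partition of unity therefore gives a smooth function $\chi(x,\vartheta)\in[0,1]$ that equals $1$ on $\Theta$ and whose $\vartheta$-average $\bar\chi(x)$ is uniformly as small as we wish. We may take it to vanish at every $x$ where the inequality in (9) fails. The function
$$T_1(x)=\rho\int_0^{\tau\cdot x/\rho}\big(\chi(x,\vartheta)-\bar\chi(x)\big)\,d\vartheta$$
is $O(\rho)$, and its gradient is $\big(\chi(x,\tau\cdot x/\rho)-\bar\chi(x)\big)\tau+O(\rho)$. For small $\bar\chi$ and $\rho$, the compact set $\{x:(x,\tau\cdot x/\rho)\in\Theta\}$ thus has an open $\eta/2$-transient neighborhood $O_1$. Fix such a $\rho$.

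Let $\Sigma_2$ be the part of the new tie set in $\bar B\setminus O_1$. At its points, $0\notin D\tilde w_I(x)\Phi(x)$ for every $I$, by the definition of $\Theta$. By separation, near each such point some linear combination $z=\lambda\cdot\tilde w_I$ satisfies $\nabla z\cdot v>1$ for all velocities $v\in\Phi$.

Cover each compact set $\Sigma_2\cap\{\tilde w_I=0\}$ in this way. We obtain finitely many functions $z_j$ and smooth cutoffs $\xi_j\ge0$, supported where that inequality holds, such that each point of $\Sigma_2$ has an index $j$ with $z_j=0$ and $\xi_j=1$. Put
$$T_2=\sigma\sum_j\xi_j\arctan(z_j/\sigma),\qquad\text{so that}\qquad\nabla T_2=\sum_j\frac{\xi_j\nabla z_j}{1+z_j^2/\sigma^2}+O(\sigma).$$
For small $\sigma>0$, this shows that $\Sigma_2$ is $\eta/2$-transient, which proves the claim for one ball.

Treat the balls successively. Make each perturbation so small that the earlier conclusions persist and the tie set stays in the union of the balls. For any prescribed $\eta$, we obtain a $\delta$-certificate of slope less than $L$ whose whole tie set $\Sigma$ is $\eta$-transient. Let $T$ be the corresponding function.

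*Step 3: sorting the pieces.* Take $\eta$ small, with $\Lambda\eta<\delta/2$, and add $\Lambda T$ to every piece. Active sets do not change, and by (7) we have a $\delta/2$-certificate. By (7) and (8), $\Sigma$ lies in the open set
$$O=\{x:\ell(x,\nabla\varphi_\alpha(x),v)>\delta/2\text{ for all $\alpha$ and all }v\in F(x)\}.$$
At most $N$ pieces are active at any point of $K_0\setminus O$. Apply Lemma 5 to the sets $A_\alpha\cap(K_0\setminus O)$.

Renumber the old modes from $N+1$ onward. For $i\le N$, use a partition of unity to choose a feedback $k_i$ that equals $k_{i(\alpha)}$ on each of the disjoint sets $B_\alpha^i$. Wherever $\varphi_\alpha$ is active, one of the following open conditions holds:

- $\ell(x,\nabla\varphi_\alpha,k_i)>\delta/2$, for one of $i=1,\dots,N$;
- $x\notin K_0$ and $\ell(x,\nabla\varphi_\alpha,k_{i(\alpha)})>\delta/2$.

Lemma 3 splits the pieces accordingly. ∎

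### 7.5 The Region of High Rank

Let $K_1\subset K$ be compact, let $c$ be a feedback, and let $\kappa>0$. Suppose that each $x\in K_1$ has unit vectors $\tau,s$ and controls $u_\pm$ with
$$\min_{v\in\Phi(x)}\tau\cdot v\ge2\kappa,\qquad s\perp E(x),\qquad s\cdot c(x)=0,\qquad\pm\, s\cdot f_1(x,u_\pm)\ge2\kappa. \tag{10}$$

**Proposition 2.** For all $\delta,L>0$ there are $L',R_0>0$ with the following property. Take any $\delta$-certificate of slope less than $L$ in which a mode $j>2$ has feedback $c$. Let $R\le R_0$ and $\varepsilon'>0$, and let $Y\subset K_1$ be a finite set whose points are more than $8R$ apart. Then there is a $\delta/2$-certificate of slope less than $L'$, with the same modes, such that:

(a) only the feedbacks of modes 1 and 2 have changed;

(b) the value has changed by less than $\varepsilon'$, and every piece of a mode $i>2$ is within $\varepsilon'$ of an old piece of mode $i$;

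(c) mode $j$ is idle on the closed $R$-neighborhood of $Y$.

*Proof.* A *profile* is a smooth function on $\mathbb R/\mathbb Z$ with mean zero. If $m$ is a profile, then $m(s\cdot x/\rho)\,s$ is the gradient of a smooth function of size $O(\rho)$. *Correcting* a piece by this field means adding that function. Cutoffs are smooth and take values in $[0,1]$.

*Choice of constants.* Make the following choices in order.

1. Put $P=\Lambda/\kappa$. Choose cutoffs $\zeta_\pm$ on $\mathbb R/\mathbb Z$ with disjoint supports, equal to $1$ on arcs $J_\pm$. Take the supports so short that some profile $\mu_0\ge-\delta/(2M)$ equals $P$ on both.
2. Choose profiles $\mu_\pm$ equal to $P$ outside $J_\pm$. Put $P'=\max|\mu_\pm|$ and $Q=(\Lambda+MP')/\kappa$.
3. Choose a cutoff $\beta$ equal to $1$ on an arc $J_0$. Take its support so short that some profile $m_1$ with $-\delta/(2M)\le m_1\le Q$ equals $Q$ on it. Choose a profile $m_2$ equal to $Q$ outside $J_0$.
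4. Choose $\iota>0$ with $2\iota\max|m_2|\le\delta/2$. In particular, $2\iota Q\le\delta/2$.

Let $L'$ be $L$ plus the sum of the sup norms of the five profiles.

For $x_0\in K_1$, take the data in (10) and put $e_\pm=f_1(\cdot,u_\pm)$. By uniform continuity there is $R_0$, independent of $x_0$, such that
$$\tau\cdot v\ge\kappa,\qquad\pm\, s\cdot(e_\pm(x)+w)\ge\kappa,\qquad|s\cdot w|\le\iota,\qquad|s\cdot c(x)|\le\iota \tag{11}$$
for all $x\in K$ within distance $4R_0$ of $x_0$, all $v\in\Phi(x)$ and all $w\in E(x)$. None of these choices depends on the certificate, or on the feedbacks $a=k_1$ and $b=k_2$.

We describe the construction at one point $x_0\in Y$, writing $B_r$ for the open ball of radius $rR$ about it. The balls $B_4$ of different points are disjoint, so all points are treated simultaneously. In each use of Lemma 3, pieces not mentioned keep the open conditions they already satisfy.

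*Step 1: stripes.* Let $\xi$ be a cutoff supported in $B_3$ and equal to $1$ on $B_2$. Split the pieces of modes 1 and $j$ as follows.

- A piece of mode 1 gives one copy for the condition $x\notin\operatorname{supp}\xi$. For each $\sigma=\pm$, it gives a *$\sigma$-copy* for the conditions $x\in B_3$ and $\sigma s\cdot a(x)>-\iota$.
- A piece of mode $j$ gives one copy for the condition $x\notin\bar B_1$. For each $\sigma=\pm$, it gives a $\sigma$-copy for the conditions $x\in B_2$ and $\sigma s\cdot a(x)>-\iota$.

Every copy also retains the inequality $\ell>\delta$ for its old feedback. For small $\rho$, correct the $\sigma$-copies from mode 1 by $\sigma m_1(s\cdot x/\rho)s$, and those from mode $j$ by $\sigma m_2(s\cdot x/\rho)s$. Replace $a$ by the feedback
$$a'=a+\xi(x)\,\beta(s\cdot x/\rho)\,(c-a).$$
The uncorrected copies of mode 1 are active only where $a'=a$.

Suppose that a corrected $\sigma$-copy is active at $x$, with gradient $p$. By (11),
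$$\sigma s\cdot(v+w)\ge-2\iota\quad\text{for }v\in\{a(x),c(x),a'(x)\},\ w\in E(x).$$
There are three cases, according to the phase $s\cdot x/\rho$.

- The copy comes from mode 1 and the phase is outside $\operatorname{supp}\beta$. Then $a'=a$, and $\sigma m_1s\cdot(a+w)\ge-\delta/2$ for either sign of $m_1$. Hence $\ell(x,p,a')>\delta/2$.
- The copy comes from mode $j$ and the phase is in $J_0$. Then $a'=c$ and $|m_2\,s\cdot(c+w)|\le\delta/2$. Again $\ell(x,p,a')>\delta/2$.
- Otherwise the correction equals $\sigma Qs$. Then (7), (8) and (11) give
$$x\in B_3,\qquad\ell(x,p,a')>\delta/2-\Lambda,\qquad\ell(x,p,e_\sigma)>\delta/2+MP'. \tag{12}$$

Fix $\rho$.

*Step 2: windows.* Let $\xi'$ be a cutoff supported in $B_4$ and equal to $1$ on $B_3$. Split each $\sigma$-copy into one copy for the condition $\ell(x,p,a')>\delta/2$ and one for (12). Split each piece of mode 2 into one copy for $x\notin\operatorname{supp}\xi'$ and one for $x\in B_4$, both retaining $\ell(x,p,b)>\delta$.

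For small $\rho'$, correct the copies for (12) by $\mu_\sigma(\tau\cdot x/\rho')\tau$. Correct the mode 2 copies for $B_4$ by $\mu_0(\tau\cdot x/\rho')\tau$. Replace $b$ by
$$b'=b+\xi'(x)\sum_{\sigma=\pm}\zeta_\sigma(\tau\cdot x/\rho')\,(e_\sigma-b).$$

Consider an active copy for (12), with corrected gradient $p$. If the phase $\tau\cdot x/\rho'$ is outside $J_\sigma$, the correction raises $\ell$ by at least $P\kappa=\Lambda$, so $\ell(x,p,a')>\delta/2$. If the phase is in $J_\sigma$, then $b'=e_\sigma$ and the correction lowers $\ell$ by at most $MP'$, so $\ell(x,p,b')>\delta/2$.

Consider an active corrected copy of mode 2. If the phase lies in the support of $\zeta_+$ or $\zeta_-$, then (8) gives $\ell(x,p,b')>\delta-\Lambda+P\kappa=\delta$. Otherwise $b'=b$, and the correction lowers $\ell$ by at most $\delta/2$. The uncorrected copies of mode 2 are active only where $b'=b$.

Thus every piece descended from a $\sigma$-copy or from mode 2 satisfies $\ell>\delta/2$ for $a'$ or for $b'$ at each point where it is active. A final splitting assigns these pieces to modes 1 and 2. The pieces that remain in mode $j$ are inactive on $\bar B_1$. All changes can be made arbitrarily small in the uniform norm, and the slope is less than $L'$. ∎

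### 7.6 Proof of Theorem 3

Apply Lemma 2 and then Proposition 1. Call the modes beyond $N$ *extra*. Their active sets are compact and miss $K_0$. Let $K_1\subset K\setminus K_0$ be a compact neighborhood of them in $K$.

We first arrange (10) for every extra feedback. The vectors $\tau$ exist with a uniform constant because $K_1\cap Z=\emptyset$. By Condition 1, $\operatorname{rk}\ge q+2$ on $K_1$. So the continuous function
$$x\mapsto\min_{\dim\Pi\le q+1}\ \max_{v\in\Phi(x)}\operatorname{dist}(v,\Pi),$$
where $\Pi$ ranges over linear subspaces, has a positive lower bound $\omega$ on $K_1$.

Choose $u_1,\dots,u_J$ such that, for $x\in K$, every $f_1(x,u)$ is within $\omega/2$ of some $f_1(x,u_i)$. Replace each extra feedback $c$ by
$$(1-\eta)c+\frac{\eta}{J}\sum_{i=1}^Jf_1(\cdot,u_i),$$
with $\eta>0$ small enough to preserve the certificate.

For $x\in K_1$, take $\Pi=\operatorname{span}(E(x)\cup\{c(x)\})$. There are a unit vector $s\perp\Pi$ and an index $i$ with $s\cdot f_1(x,u_i)\ge\omega/2$. This velocity has weight at least $\eta/J$ in $c(x)$, and $s\cdot c(x)=0$. Hence some control $u_-$ has $s\cdot f_1(x,u_-)\le-\eta\omega/(2J)$. This proves (10) with a uniform $\kappa$.

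We will apply Proposition 2 exactly $17^n$ times to each extra mode. The successive margins, slope bounds and radii $R_0$ are determined in advance, because they do not depend on $R$ or on the intermediate certificates. Let $R$ be the smallest of these radii.

Take a maximal $R$-separated subset of $K_1$. The closed $R$-balls about its points cover $K_1$. By comparing volumes, each point has fewer than $17^n$ others within distance $8R$. So the subset splits into $17^n$ classes, in each of which points are more than $8R$ apart.

Apply Proposition 2 to every pair of an extra mode and a class. By property (b), with $\varepsilon'$ small enough at each step, an extra mode stays idle on each compact set where it has been made idle. It also stays idle on the closure of $K\setminus K_1$. At the end, every extra mode is idle on all of $K$, and we delete its pieces.

Lemma 4 now gives $N$ pieces with $\ell>0$ on their active sets, which is (5). The value was changed finitely many times, each time by an arbitrarily small amount, so it can be kept within $\varepsilon$ of $V$. ∎

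### 7.7 Proofs of Theorem 4 and Corollary 2

*(ii) implies (i).* Let $S=\{h\ge0\}$, and let $y$ be a point of $S$ nearest to some $x\notin S$. Then $h(y)=0$. A piece $h_i$ active at $y$ has $H(y,\nabla h_i(y))>0$, so its gradient is nonzero. It is negative on the open ball about $x$ of radius $|y-x|$, so $\nabla h_i(y)$ is a positive multiple of $y-x$. By compactness, there is $\delta>0$ with $H(y,\nabla h_i(y))\ge\delta|\nabla h_i(y)|$ for all active pieces on $\{h=0\}$. Lemma 1 gives (i).

*(i) implies (ii).* Let $S$ have margin $\delta$, and write $d_S=\operatorname{dist}(\cdot,S)$. Let $x\notin S$ have nearest point $y$. The function $-d_S$ lies above $-|\cdot-y|$, with equality at $x$. So every $p\in D^+(-d_S)(x)$ equals $(y-x)/|y-x|$.

By Lemma 1 and Lipschitz continuity, there is $r>0$ such that $\{d_S<6r\}\subset X$ and $H(x,p)\ge\delta/2$ for all such $p$ when $0<d_S(x)<6r$. Apply Theorem 3 with
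$$V=3r-d_S,\qquad g=-\delta/2,\qquad K=\{r\le d_S\le5r\},\qquad\varepsilon=\min\{r/4,\delta/2\}.$$
This gives pieces $\hat h_i$ and feedbacks $k_i$ with $\min_{w\in E(x)}\nabla\hat h_i\cdot(k_i+w)>0$ on their active sets in $K$.

Let $\chi$ be smooth, odd and nondecreasing, with $\chi(t)=t$ near $0$ and $\chi(t)=m>0$ for $t\ge r/2$. Let $\xi$ be a cutoff supported in $\{r<d_S<5r\}$ and equal to $1$ on $\{2r\le d_S\le4r\}$. Define the smooth functions
$$h_i=\xi\,\chi(\hat h_i)+(1-\xi)\,m\operatorname{sgn}(3r-d_S),\qquad h=\max_ih_i.$$
Then $h=m$ on $\{d_S\le2r\}$ and $h=-m$ on $\{d_S\ge4r\}$. So $h$ is positive on $C$, and its safe set is a compact subset of $X$.

Let $h_i$ be active at a point of the safe set.

- If $d_S\le2r$, then $h_i$ attains its global maximum $m$ there, so $\nabla h_i=0$ and $h_i>0$.
- If $d_S>2r$ and $\chi'(\hat h_i)=0$, then again $\nabla h_i=0$ and $h_i>0$.
- If $d_S>2r$ and $\chi'(\hat h_i)>0$, then $\hat h_i$ is active and $\nabla h_i$ is a positive multiple of $\nabla\hat h_i$.

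In all three cases,
$$\min_{w\in E(x)}\nabla h_i\cdot(k_i+w)+\gamma h_i>0. \tag{13}$$
This proves (ii). ∎

*Corollary 2.* The feedbacks $k_i$ are realized by smooth control laws. By compactness, there is $\eta\in(0,m)$ such that (13) holds wherever $h\ge-\eta$ and $h_i\ge h-\eta$. Start with an active index $i$. Use its law until $h-h_i$ reaches $\eta$, then switch to an active index.

The quantity $e^{\gamma t}h_{i(t)}(x(t))$ increases between switches and at switches, so the state remains in $\{h\ge0\}$. Velocities and gradients are bounded on this compact set, so the time needed for $h-h_i$ to rise from $0$ to $\eta$ has a uniform positive lower bound. ∎
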